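# MINIMAX RATES AND NORMAL SCORES FOR GAUSSIAN COPULAS WITH MULTIVARIATE MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Gaussian vector copula model, a latent Gaussian vector is divided into blocks of dimension $d$, and each block is observed through its own unknown invertible map. For $d=1$, normal scores are asymptotically as accurate as the latent sample correlations. We determine what the unknown maps cost for general $d$. When they are bi-Lipschitz, the minimax rate for the leading canonical correlation is $n^{-1/2}+n^{-4/(d+4)}$, up to logarithmic factors. The parametric exponent therefore survives exactly up to $d=4$. When the maps are optimal transport maps, we also prove an oracle approximation for multivariate normal scores, uniformly over a growing number of blocks. These scores are efficient for $d\le3$, rate-optimal for $d=4$, and suboptimal for every $d\ge5$. The optimal transport structure does not improve the minimax exponent for $d\ge8$; for $d=5,6,7$ our bounds in this submodel do not meet. The new estimator cancels the attenuation caused by estimated scores, using reweighted pairs of very close observations. The lower bound hides a change of correlation in a stationary random deformation of one margin.

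## 1 INTRODUCTION

Let $X_1,\dots,X_p$ be random vectors in $\mathbb R^d$ such that, for unknown bijections $T_1,\dots,T_p$ of $\mathbb R^d$,

$$X_j=T_j(Z_j),\qquad (Z_1,\dots,Z_p)\sim N_{pd}(0,\Sigma),\qquad \Sigma_{jj}=I_d. \tag{1}$$

We wish to estimate the dependence between blocks from $n$ independent observations. For two blocks it is described by the canonical correlations $\rho=\rho_1\ge\dots\ge\rho_d$, the singular values of $\Sigma_{12}$. The leading one is the maximal correlation between $X_1$ and $X_2$ (Lancaster, 1957), so it is identified whatever the maps are. If each $T_j$ is the gradient of a convex function, (1) is the Gaussian vector copula of Fan & Henry (2023) and the semiparametric canonical correlation model of Bryan et al. (2021). For $d=1$ it is the nonparanormal model (Liu et al., 2009).

The case $d=1$ is well understood. Normal scores are efficient, and Gaussian margins are least favorable (Klaassen & Wellner, 1997; Hoff et al., 2014). Anonymous (2026) showed that the normal-score correlation matrix is within order $(\log p+\log\log n)/n$ of the latent sample correlation matrix. That proof treats ranking as an optimal matching to a Gaussian grid and bounds the remainder by the squared matching error. It suggests that the margins are free because matching on the line is cheap, and it leads one to ask what happens in higher dimension.

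For $d\ge2$, optimal matching defines multivariate ranks (Chernozhukov et al., 2017; Deb & Sen, 2023), but these ranks are no longer invariant under the maps $T_j$. Rates for estimating a transport map are known (Hütter & Rigollet, 2021; Manole et al., 2024). For bi-Lipschitz maps and $d\ge3$, inserting them into a correlation gives an error of order $n^{-1/d}$. We know of no efficiency result or minimax rate for the dependence parameter in (1) when $d\ge2$.

Our main result, Theorems 2.2 and 2.3, is that the minimax rate for $\rho$ over bi-Lipschitz maps is

$$r_n=n^{-1/2}+n^{-4/(d+4)}, \tag{2}$$

up to logarithmic factors. For $d\ge5$ no method matches the Gaussian oracle. The rate is nevertheless faster than the squared matching error $n^{-2/d}$, which we show to be the order of the error of multivariate normal scores (Theorem 2.4 and Proposition 2.5).

The upper bound starts from a cancellation. Estimated scores shrink the two canonical variables by unknown factors $\lambda$ and $\lambda'$, so their covariance is about $\lambda\lambda'\rho$. Pairs of observations that nearly coincide in one block give access to $\lambda^2\rho^2$ and $\lambda'^2\rho^2$. These three numbers determine $\rho$. Close pairs oversample regions of high density, and the density is too rough to estimate. We correct the sampling by requiring that the other block have its usual distribution among the weighted pairs.

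Close pairs, and the exponent $4/(d+4)$, are known from estimation of a constant variance in random-design regression (Robins et al., 2008; Shen et al., 2020). In that problem the response is observed on its true scale, and a lower bound may choose the regression function and the design density separately. Here both scales are unknown, and one map determines both the regression function and the density. For optimal transport maps, the density even determines the regression function. Our lower bound builds random maps that imitate added Gaussian noise, using moment-matched priors in the tradition of Lepski et al. (1999).

**Roadmap.** Section 2 contains the statements and Section 3 the main arguments. Section 4 treats canonical correlation analysis and mutual information, and Section 5 lists what remains open. Appendices A to C prove the auxiliary results.

**Notation.** The dimension $d$ and the constants $\kappa,\gamma$ below are fixed, and $n$ is sufficiently large. Positive constants $c,C$ depend only on $d,\kappa,\gamma$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the norm of an operator. A $t$-cube is a cell of the grid $t\mathbb Z^d$.

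## 2 MAIN RESULTS

### 2.1 Minimax rate

**Definition 2.1 (Model classes).** Fix $\kappa>1$ and $\gamma\in(0,1/4]$. Let $\mathcal T$ be the set of bijections $T$ of $\mathbb R^d$ with $|T(0)|\le\kappa$ and

$$\kappa^{-1}|z-z'|\le|T(z)-T(z')|\le\kappa|z-z'|\qquad\text{for all }z,z'.$$

Let $\mathcal T^{\rm OT}$ consist of the maps in $\mathcal T$ that are gradients of convex functions. Let $\mathcal M$ be the set of models (1) with $p=2$, $T_1,T_2\in\mathcal T$ and $\rho_2+\gamma\le\rho\le1-\gamma$, where $\rho_2=0$ if $d=1$. Define $\mathcal M^{\rm OT}\subset\mathcal M$ by requiring $T_1,T_2\in\mathcal T^{\rm OT}$.

The marginal densities in either class may be discontinuous. A density $e^{-V}$ with $\kappa^{-2}I\preceq\nabla^2V\preceq\kappa^2I$ has a bi-Lipschitz transport map by the theorem of Caffarelli (2000).

**Theorem 2.2 (Upper bound).** *There is an estimator $\widehat\rho$ such that*

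$$\sup_{\mathcal M}\mathbb P\{|\widehat\rho-\rho|>r_n\log^Cn\}\le C/\log n.$$

The estimator requires cell averages, one singular value decomposition of fixed size, and two linear programs of polylogarithmic size.

**Theorem 2.3 (Lower bound).** *Every estimator $\widetilde\rho$ satisfies*

$$\sup_{\mathcal M}\mathbb P\{|\widetilde\rho-\rho|\ge c\,r_n\}\ge1/4.$$

*The same bound holds over $\mathcal M^{\rm OT}$ if $d\le4$ or $d\ge8$. For $d=5,6,7$ it holds over $\mathcal M^{\rm OT}$ with $n^{-3/(d+1)}$ in place of $r_n$. These bounds remain true if $T_2$ is known to be the identity and $\Sigma_{12}$ is known to have rank one.*

Thus (2) gives the minimax exponent over $\mathcal M$ in every dimension, and over $\mathcal M^{\rm OT}$ in all but three. The lower bound applies however close $\kappa$ is to one.

### 2.2 Oracle approximation for multivariate normal scores

Let $\varepsilon_n$ equal $\log\log n/n$ for $d=1$, $\log^2n/n$ for $d=2$, and $n^{-2/d}$ for $d\ge3$. The empirical measure of $n$ standard Gaussian vectors has expected squared $W_2$ distance at most $C\varepsilon_n$ from $N_d(0,I)$ (Bobkov & Ledoux, 2019; Ledoux, 2017; Ledoux & Zhu, 2021). Fix distinct points $q_1,\dots,q_n$ whose empirical measure has mean zero, covariance $I_d$, and squared distance at most $C\varepsilon_n$ from $N_d(0,I)$. Centering and whitening a typical Gaussian sample gives such a grid.

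Let $\mathbf X_j$ and $\mathbf Z_j$ be the $n\times d$ observed and latent data matrices of block $j$. Let $\mathcal Q_n$ be the set of matrices whose rows are a permutation of the grid, and put

$$\widehat{\mathbf Z}_j=\arg\min_{Q\in\mathcal Q_n}|\mathbf X_j-Q|,\qquad \widehat\Sigma^{\rm NS}_{jk}=n^{-1}\widehat{\mathbf Z}_j^\top\widehat{\mathbf Z}_k .$$

Let $S_j$ be the sample covariance of $\mathbf Z_j$, with divisor $n$. Obtain $\mathbf Z_j^\circ$ by centering $\mathbf Z_j$ and multiplying on the right by $S_j^{-1/2}$. The oracle is $\widehat R^G_{jk}=n^{-1}\mathbf Z_j^{\circ\top}\mathbf Z_k^\circ$, whose singular values are the latent sample canonical correlations.

**Theorem 2.4 (Oracle approximation).** *Assume (1) with any $p\ge2$ and all $T_j\in\mathcal T^{\rm OT}$. For $t\ge0$, with probability at least $1-Ce^{-t}$ there are orthogonal matrices $O_1,\dots,O_p$ such that*

$$\max_{j,k}\big\|\widehat\Sigma^{\rm NS}_{jk}-O_j^\top\widehat R^G_{jk}O_k\big\|\le C\Big(\varepsilon_n+\frac{\log p+t}{n}\Big).$$

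The rotations do not affect singular values. Hence the largest singular value $\widehat\rho^{\rm NS}$ of $\widehat\Sigma_{12}^{\rm NS}$ attains the rate $n^{-1/2}$ for $d\le4$, with no logarithmic loss. In higher dimension the term $\varepsilon_n$ is a real error.

**Proposition 2.5 (Suboptimality of normal scores).** *For $d\ge5$ and every model in $\mathcal M^{\rm OT}$,*

$$\liminf_{n\to\infty}\mathbb P\{\rho-\widehat\rho^{\rm NS}\ge c\,n^{-2/d}\}\ge c.$$

Since $4/(d+4)>2/d$ for $d\ge5$, Theorem 2.2 improves on normal scores by a power of $n$ at every such model.

## 3 PROOFS OF THE MAIN RESULTS

In Sections 3.1 to 3.3, write $(X,Y)=(X_1,X_2)$ and $(Z,Z')=(Z_1,Z_2)$; subscripts then index observations.

### 3.1 Cancelling the attenuation

Write $A\lessapprox B$, or $A=\widetilde O(B)$, if $|A|\le B\log^Cn$ with probability at least $1-C/\log n$, uniformly over $\mathcal M$. By splitting the data, we may assume three independent samples of size $n$. Set

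$$H=n^{-1/(d+4)},\qquad h=H^2,\qquad\text{so that}\qquad H^{-d}/n=h^2=(n^2h^d)^{-1/2}=H^4\le r_n .$$

Let $\mu,\nu$ be the laws of $X,Y$, and let $K\psi=\mathbb E[\psi(Y)\mid X]$. We regard functions of $X$ or $Y$ also as functions of $Z$ or $Z'$, and derivatives refer to the latent coordinates. Rotate these coordinates so that $\Sigma_{12}=\operatorname{Diag}(\rho_1,\dots,\rho_d)$.

By Mehler's formula, $K$ maps the Hermite polynomial of multi-index $\alpha$ in $Z'$ to $\prod_k\rho_k^{\alpha_k}$ times the same polynomial in $Z$. If $a$ and $b$ are the first coordinates of $Z$ and $Z'$, then $Kb=\rho a$ and $K^*a=\rho b$. On functions orthogonal to $1$ and $b$, the norm of $K$ is $\max(\rho_2,\rho^2)\le\rho-\gamma^2$.

On either side, let $P_t$ be conditional expectation given the $t$-cube containing the observation. Let $\Pi$ be the projection onto latent polynomials of degree at most $\log^2n$.

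**Lemma 3.1 (Cell averages).** *For every Gaussian Sobolev function $\chi$, $\|\chi-P_t\chi\|\le Ct\|\nabla\chi\|$.*

Together with the Hermite expansion, this gives

$$\|(I-P_t)K\|\le Ct,\qquad\|(I-P_t)\Pi\|\le Ct\log n,\qquad\|K(I-\Pi)\|\le n^{-2}, \tag{3}$$

and the same bounds for $K^*$.

**Lemma 3.2 (Pilot scores).** *From the first sample one can compute functions $u,v$, bounded by $\log n$, such that, after possibly changing the signs of both $a$ and $b$,*

$$\|u-P_Ha\|+\|v-P_Hb\|\lessapprox H^2.$$

The error $u-a$ can be of order $H$, but its low-degree part is smaller. Since $I-P_H$ is an orthogonal projection,

$$\|\Pi(a-P_Ha)\|\le\|\Pi(I-P_H)\|\,\|(I-P_H)a\|\lessapprox H^2 .$$

This is the superconvergence argument of spectral approximation (Chatelin, 1983). Write $u=\lambda a+u^\perp$ and $v=\lambda'b+v^\perp$, with $u^\perp\perp a$ and $v^\perp\perp b$. Then

$$|\lambda-1|+|\lambda'-1|+\|\Pi u^\perp\|+\|\Pi v^\perp\|\lessapprox H^2. \tag{4}$$

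Define $c_0=\langle u,Kv\rangle$, $c_1=\|Kv\|^2$ and $c_2=\|K^*u\|^2$. By (3) and (4),

$$c_0=\lambda\lambda'\rho+\widetilde O(H^4),\qquad c_1=\lambda'^2\rho^2+\widetilde O(H^4),\qquad c_2=\lambda^2\rho^2+\widetilde O(H^4).$$

Since $\rho\ge\gamma$, it follows that

$$\sqrt{c_1c_2}/c_0=\rho+\widetilde O(H^4). \tag{5}$$

### 3.2 Proof of Theorem 2.2

The mean $\widehat c_0$ of $u(X)v(Y)$ in the third sample has error $\widetilde O(n^{-1/2})$. By (5) and symmetry, it suffices to estimate $c_1$ with error $\widetilde O(r_n)$. We then take $\widehat\rho=|\widehat c_1\widehat c_2|^{1/2}/\widehat c_0$.

*The estimator.* Choose an integer multiple $\eta$ of $h$ in $[1/(2\log n),1/\log n]$. Let $\mathcal B$ be the set of $\eta$-cubes meeting $\{|x|\le\log n\}$; it has at most $\log^Cn$ elements. Let $\widehat\mu,\widehat\nu$ be the empirical margins of the second sample. Call $B\in\mathcal B$ *retained* if $n\widehat\mu(B)\ge\log^2n$. Let $\Omega$ consist of the functions $\omega$ that vanish outside the retained cubes and are constant on each retained $B$, with $|\omega|\le\eta^d\log n/\widehat\mu(B)$ there.

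Write $x\sim x'$ if $x,x'$ lie in the same $h$-cube. Using the third sample, put

$$U(\omega;\psi,\psi')=\frac1{n(n-1)h^d}\sum_{i\ne j}1\{X_i\sim X_j\}\,\omega(X_i)\psi(Y_i)\psi'(Y_j),$$

$$\widehat\omega\in\arg\min_{\omega\in\Omega}\sum_{B\in\mathcal B}|U(\omega;1_B,1)-\widehat\nu(B)|,\qquad\widehat c_1=U(\widehat\omega;v,v). \tag{6}$$

The idea of choosing weights by a balance condition is borrowed from observational studies (Zubizarreta, 2015).

*Stochastic error.* Let $f_h(x)$ be $h^{-d}$ times the $\mu$-mass of the $h$-cube containing $x$. The density of $X$ is within a factor $\kappa^d$ of the standard Gaussian density at $T_1^{-1}(x)$, so it varies by a bounded factor on each $B\in\mathcal B$. By Chernoff's inequality, with probability at least $1-C/n$, every retained cube has $\widehat\mu(B)\asymp\mu(B)$ and the remaining cubes have total mass at most $n^{-1}\log^Cn$. Condition on the first two samples and on this event. Then

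$$c\le f_h\,\eta^d/\widehat\mu(B)\le C\quad\text{on each retained }B,\qquad|\omega f_h|\le C\log n\quad\text{for }\omega\in\Omega. \tag{7}$$

Let $|\psi|,|\psi'|\le1$ and $\omega=1_B\eta^d/\widehat\mu(B)$. By (7), the kernel of $U$ has second moment at most $Ch^{-d}$, and its conditional mean given either argument is bounded by $C$. Hoeffding's variance formula gives $\operatorname{Var}U\le C/n+C/(n^2h^d)\le Cr_n^2$. Summing over cubes, for fixed $\psi,\psi'$ bounded by $\log n$,

$$\mathbb E\sup_{\omega\in\Omega}|U(\omega;\psi,\psi')-\mathbb EU(\omega;\psi,\psi')|\le r_n\log^Cn. \tag{8}$$

*Balance.* The following lemma shows both that good weights exist and that (6) finds them.

**Lemma 3.3 (Sampling inequality).** *Let $|D|\le n$, and let $q$ be measurable with $c\le q\le C$. Then*

$$\|K^*D\|_{L^1(\nu)}\le C\sum_B\Big|\int_Bq\,K^*D\,d\nu\Big|+\frac Cn,$$

*where the sum is over all $\eta$-cubes. The same holds with $(K,\mu)$ in place of $(K^*,\nu)$.*

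Put $D_\omega=\omega f_h-1$. Let $q=f_h\eta^d/\widehat\mu(B)$ on each retained $B$, and $q=1$ elsewhere. The minimax theorem gives

$$\min_{\omega\in\Omega}\|K^*D_\omega\|_{L^1}=\sup_{|\psi|\le1}\Big\{\int K\psi\,d\mu-\log n\sum_{B\text{ retained}}\Big|\int_Bq\,K\psi\,d\mu\Big|\Big\}.$$

By Lemma 3.3, the right side is $\widetilde O(1/n)$.

Now $\mathbb EU(\omega;1_B,1)-\nu(B)=\int_BK^*D_\omega\,d\nu$, and $\sum_{B\in\mathcal B}|\widehat\nu(B)-\nu(B)|\lessapprox n^{-1/2}$. Hence (6) and (8) imply that $D=D_{\widehat\omega}$ satisfies $\sum_{B\in\mathcal B}|\int_BK^*D\,d\nu|\lessapprox r_n$. The cubes outside $\mathcal B$ have mass at most $e^{-c\log^2n}$. Applying Lemma 3.3 with $q=1$, and using $|K^*D|\le C\log n$, we obtain

$$\|K^*D\|_{L^1}\lessapprox r_n,\qquad\|K^*D\|\lessapprox r_n^{1/2}. \tag{9}$$

*Bias.* Let $g=Kv$. Since $\omega f_h$ is constant on $h$-cubes,

$$\mathbb EU(\omega;v,v)=\int\omega f_h(P_hg)^2d\mu=\int\omega f_h\,g^2d\mu-\int\omega f_h(g-P_hg)^2d\mu .$$

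The last integral is $\widetilde O(h^2)$ by (3) and (7). Therefore $\widehat c_1-c_1=\int Dg^2d\mu+\widetilde O(r_n)$.

Put $\chi=\Pi v^\perp$. Then $g=\lambda'\rho a+K\chi$ up to an $L^2$ error of at most $1/n$. Expanding the square leaves three terms.

First, $\int|D|(K\chi)^2d\mu\lessapprox H^4$ by (4).

Second, $a^2=K\psi_0$ with $\psi_0=1+(b^2-1)/\rho^2$. Thus $\int Da^2d\mu=\int\psi_0K^*D\,d\nu$. Splitting this integral at $|b|=\log n$ and using (9) shows that it is $\widetilde O(r_n)$.

Third, the Hermite recurrence gives $aK\chi=K\psi_1$, where

$$\psi_1=\rho^{-1}(b\chi-\partial_1\chi)+\rho\,\partial_1\chi,\qquad\|\psi_1\|\le C\log n\,\|\chi\|\lessapprox H^2.$$

So $|\int DaK\chi\,d\mu|\le\|K^*D\|\,\|\psi_1\|\lessapprox r_n^{1/2}H^2\le r_n$.

We conclude that $\widehat c_1-c_1=\widetilde O(r_n)$, which proves Theorem 2.2.

### 3.3 Proof of Theorem 2.3

For $d\le4$, compare two Gaussian models with identity maps whose correlations differ by $cn^{-1/2}$. From now on let $d\ge5$ and $N=\lceil d/8\rceil$.

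*Random deformations.* A *pattern* is a smooth vector field $e$ supported in the unit ball, with $\|\nabla e\|\le\epsilon_0$. Here $\epsilon_0\le1/2$ is fixed so that $(1-\epsilon_0)^{-1}<\kappa$. For any field write

$$J=\det(I+\nabla e),\qquad m=Je .$$

Take a unit-intensity Poisson process on $\mathbb R^d$, marked with independent patterns of law $\pi_t$. Keep the points that have no other point within distance 2, and place each surviving pattern at its point. The supports are disjoint. Their sum is a stationary random field, again denoted by $e$, whose restrictions to sets more than distance 6 apart are independent.

Write $\mathbb E_t$ for expectation over this field. Every pattern has $\int(J-1)=0$, so

$$\int F\,dQ_t=\mathbb E_t[J(0)F(e(0))]$$

defines a probability measure $Q_t$ on the unit ball. A dot denotes differentiation in $t$.

**Lemma 3.4 (Imitating Gaussian noise).** *There are $t_0\ge c$ and orthogonally invariant laws $\pi_t$, $0\le t\le t_0$, polynomial in $t$ and with $|\dot\pi_t|\le C\pi_t$, such that*

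$$\int F\,d\dot Q_t=\frac12\int\Delta F\,dQ_t\qquad\text{for all polynomials }F\text{ of degree at most }2N+1. \tag{10}$$

*They can be chosen to have either one of the following properties.*

*(a) Every pattern has $J\equiv1$.*

*(b) Every pattern is a gradient. For all points $x_i$, the quantities $\mathbb E_t[m(x_1)J(x_2)]$ and $\mathbb E_t\prod_{i\le j}J(x_i)$, $j\le9$, do not depend on $t$.*

Take $h=n^{-2/(d+4)}$ in case (a), and $h=\min\{n^{-2/(d+4)},n^{-3/(2d+2)}\}$ in case (b). Put $\tau=th^2$. Let $G_\tau$ be the centered Gaussian density of a pair $(W,Y)$ with covariances $(1-\tau)I_d$ and $I_d$. Its first coordinates have cross-covariance $1/2$, and all other cross-covariances vanish. Independently of this pair, draw the field and set

$$R(x)=x+he(x/h),\qquad X=R^{-1}(W).$$

Given the field, this is model (1) with $T_1(z)=R^{-1}(\sqrt{1-\tau}\,z)$, $T_2$ the identity, and

$$\rho(t)=\tfrac12(1-th^2)^{-1/2}. \tag{11}$$

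It belongs to $\mathcal M$. In case (b), $R$ is the gradient of a convex function, and so is $T_1$; the model then belongs to $\mathcal M^{\rm OT}$. Let $\mathbb P_t$ be the law of $n$ observations, averaged over their common field.

*The likelihood.* Join two sample points when $|x_i-x_j|\le6h$, and call the connected components *clusters*. By the independence property of the field, the density of $\mathbb P_t$ is the product over clusters $S$ of

$$\ell_t(S)=\mathbb E_t\prod_{i\in S}J_i\,G_\tau(x_i+he_i,y_i),$$

where $J_i,e_i,m_i$ are evaluated at $x_i/h$. With $V_i=\exp\{C(1+|x_i|+|y_i|)\}$, we claim that

$$|\partial_t\log\ell_t(S)|\le\sigma_{|S|}\prod_{i\in S}V_i. \tag{12}$$

Here $\sigma_1=h^{2N+2}$ and $\sigma_2=h^2$. In case (a), $\sigma_j=h^2$ for all $j\ge3$. In case (b), $\sigma_j=h$ for $3\le j\le9$ and $\sigma_j=1$ for $j\ge10$.

To prove the claim, note that $\log G_\tau$ is quadratic, so $\ell_t(S)\ge\prod_iG_\tau(x_i,y_i)/V_i$. For a singleton put $F(s)=G_\tau(x_1+hs,y_1)$. Since $\partial_\tau G_\tau=-\frac12\Delta_xG_\tau$,

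$$\dot\ell_t=\int F\,d\dot Q_t-\frac12\int\Delta F\,dQ_t .$$

By (10) we may subtract from $F$ its Taylor polynomial of degree $2N+1$. On the unit ball, the remainder and its Laplacian are at most $h^{2N+2}V_1G_\tau(x_1,y_1)$. This gives $\sigma_1$.

For a larger cluster, the dependence through $\tau$ contributes at most $h^2\prod_iV_i$ to (12). It remains to differentiate through $\pi_t$, with $\tau$ held fixed. Put $g_i=\nabla_x\log G_\tau(x_i,y_i)$. Then

$$\prod_i\frac{J_iG_\tau(x_i+he_i,y_i)}{G_\tau(x_i,y_i)}=\prod_iJ_i+h\sum_ig_i^\top m_i\prod_{k\ne i}J_k+O\Big(h^2\prod_iV_i\Big). \tag{13}$$

Given the Poisson locations, at most $|S|$ marks enter (13). Since $|\dot\pi_t|\le C\pi_t$, the derivative of the expectation of each term is at most $C|S|$ times its supremum.

In case (a), the first term equals one and the second has mean zero by orthogonal invariance. In case (b), the mean of the first term is constant in $t$ for $|S|\le9$, and the mean of the second is constant for $|S|=2$. This proves (12).

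**Lemma 3.5 (Information in sparse clusters).** *Under (12), the Fisher information of $\mathbb P_t$ is at most*

$$Cn\sum_{j\ge1}(Cnh^d)^{j-1}\sigma_j^2 .$$

Our choices give $nh^{4N+4}\le1$, $n^2h^{d+4}\le1$ and $nh^d\le n^{-1/9}$. In case (b) they also give $n^3h^{2d+2}\le1$. The Fisher information is therefore at most $C$ in both cases, and $\operatorname{TV}(\mathbb P_0,\mathbb P_t)\le Ct$.

Fix a constant $t>0$ for which this distance is at most $1/2$. By (11), $\rho(t)-\rho(0)\ge ch^2$. An estimator with error below half this gap identifies the mixture, so it fails with probability at least $1/4$ under one of the two. Finally, $h^2=n^{-4/(d+4)}$, except in case (b) with $d\le7$, where $h^2=n^{-3/(d+1)}$. This proves Theorem 2.3.

### 3.4 Proof of Theorem 2.4

We combine the concentration and conditioning argument of Anonymous (2026) with a stability argument for transport maps, as in Manole et al. (2024). Both matrices have blocks of norm at most one, so we may assume $\log p+t\le cn$.

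Write $T_j=\nabla\varphi$. The Bregman divergence $\varphi(q)-\varphi(z)-\nabla\varphi(z)^\top(q-z)$ lies between $|q-z|^2/(2\kappa)$ and $\kappa|q-z|^2/2$. Its sum over rows is minimized in $\mathcal Q_n$ by $\widehat{\mathbf Z}_j$, because $\sum_r\varphi(q_r)$ does not depend on the assignment. Hence

$$|\widehat{\mathbf Z}_j-\mathbf Z_j|\le\kappa\operatorname{dist}(\mathbf Z_j,\mathcal Q_n).$$

The distance is a 1-Lipschitz function of $\mathbf Z_j$, with mean square at most $Cn\varepsilon_n$. By Gaussian concentration, with probability at least $1-e^{-t}$,

$$\max_j|\widehat{\mathbf Z}_j-\mathbf Z_j|^2\le C(n\varepsilon_n+\log p+t). \tag{14}$$

Regress $\widehat{\mathbf Z}_j$ on the constant vector and the columns of $\mathbf Z_j$. This gives $\widehat{\mathbf Z}_j=\mathbf Z_j^\circ A_j+F_j$ with $|F_j|\le|\widehat{\mathbf Z}_j-\mathbf Z_j|$. Since the grid has covariance $I_d$, we have $A_j^\top A_j=I-F_j^\top F_j/n$. The polar factor $O_j$ of $A_j$ therefore satisfies $\|A_j-O_j\|\le|F_j|^2/n$. Moreover,

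$$\widehat\Sigma_{jk}^{\rm NS}=A_j^\top\widehat R^G_{jk}A_k+n^{-1}\big(F_j^\top F_k+F_j^\top\mathbf Z_k^\circ A_k+A_j^\top\mathbf Z_j^{\circ\top}F_k\big). \tag{15}$$

By (14), only the last two terms remain to be bounded. Orthogonality gives

$$F_j^\top\mathbf Z_k^\circ=F_j^\top(\mathbf Z_k-\mathbf Z_j\Sigma_{jk})S_k^{-1/2}.$$

The matrix in parentheses is independent of $\mathbf Z_j$, hence of $F_j$. Its rows are independent Gaussians with covariance at most $I_d$. Thus, with probability at least $1-Ce^{-t}$, all $\|S_k^{-1/2}\|$ are at most 2 and

$$\|F_j^\top\mathbf Z_k^\circ\|\le C|F_j|\sqrt{\log p+t}\le C(|F_j|^2+\log p+t)\qquad\text{for all }j,k.$$

Substitution in (15) proves Theorem 2.4.

## 4 APPLICATIONS

### 4.1 Semiparametric canonical correlation analysis

**Corollary 4.1 (Efficiency).** *Let $d\le3$ and $T_1,T_2\in\mathcal T^{\rm OT}$, and let $\rho_k\in(0,1)$ be a simple singular value of $\Sigma_{12}$. The corresponding singular value of $\widehat\Sigma_{12}^{\rm NS}$ satisfies*

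$$\sqrt n(\widehat\rho_k^{\rm NS}-\rho_k)\Rightarrow N\{0,(1-\rho_k^2)^2\},$$

*uniformly over the maps. This variance is the information bound in the submodel with unknown Gaussian margins.*

For $d\le3$ we have $\varepsilon_n=o(n^{-1/2})$. By Theorem 2.4, $\widehat\rho_k^{\rm NS}$ then differs by $o_{\mathbb P}(n^{-1/2})$ from the latent sample canonical correlation. The latter is the Gaussian maximum likelihood estimator and has the stated limit (Anderson, 1999). The theorem of Klaassen & Wellner (1997) thus extends to bi-Lipschitz transport margins of dimensions two and three. By Theorem 2.3, it fails in this class for every $d\ge6$.

### 4.2 Mutual information

The mutual information between the blocks is $-\frac12\sum_k\log(1-\rho_k^2)$. Because it does not depend on the maps, transformed Gaussians are used as benchmarks for its estimation (Czyż et al., 2023).

**Corollary 4.2 (Mutual information).** *The lower bounds of Theorem 2.3 hold for mutual information. Over the models in $\mathcal M$ with $\Sigma_{12}$ of rank one, its minimax rate is $r_n$ up to logarithmic factors.*

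Indeed, the models of Section 3.3 have rank one, and $\rho\mapsto-\frac12\log(1-\rho^2)$ is bi-Lipschitz on $[\gamma,1-\gamma]$.

## 5 DISCUSSION

Two spatial scales explain the results. Normal scores work at the typical distance $n^{-1/d}$ between observations, and their error beyond that of the oracle is of the order of its square. At a smaller scale $h$ there are still about $n^2h^d$ close pairs. Equating their standard error with the bias $h^2$ gives $n^{-4/(d+4)}$, and Section 3.3 shows that the remaining information in the sample does not improve this exponent.

The main case left unresolved is $\mathcal M^{\rm OT}$ with $d=5,6,7$. There the exponent lies between $4/(d+4)$ and $3/(d+1)$. In particular, we have not excluded root-$n$ estimation in this submodel when $d=5$. The gap arises because Lemma 3.4(b) does not fix the three-point function $\mathbb E_t[m(x_1)J(x_2)J(x_3)]$ or its higher analogues. We have also not determined the logarithmic factors, the rates for smoother maps, or the rates for the other canonical correlations when $d\ge5$.

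## A PROOFS FOR SECTIONS 3.1 AND 3.2

Let $B$ be a $t$-cube with center $x_B$, and let $T\in\mathcal T$. Then $T^{-1}(B)$ lies in the ball $B^*$ of radius $\kappa\sqrt d\,t$ about $T^{-1}(x_B)$. If $z\in B^*$, then $|T(z)-x_B|\le\kappa^2\sqrt d\,t$. Each point therefore belongs to at most $C$ of these balls.

*Proof of Lemma 3.1.* A log-concave measure on a convex set of diameter $L$ has Poincaré constant at most $L^2/\pi^2$ (Ferone et al., 2012). With $\phi$ the standard Gaussian density,

$$\int_{T^{-1}(B)}(\chi-P_t\chi)^2\phi\le\inf_{s\in\mathbb R}\int_{B^*}(\chi-s)^2\phi\le Ct^2\int_{B^*}|\nabla\chi|^2\phi .$$

Sum over $B$. □

*Proof of Lemma 3.2.* We use alternating conditional expectations (Breiman & Friedman, 1985), splitting the sample into $O(\log^2n)$ batches. Let $K_0\psi=K\psi-\int\psi\,d\nu$, and let $\delta_0$ be a small constant.

To initialize, partition each space into cubes of a small constant side covering a ball of large constant radius, together with one exterior cell. Compressing $K_0$ to functions constant on these cells changes it by as little as we wish in operator norm. On the cubes this follows from (3). On the exterior cell it follows from Hölder's inequality, since Gaussian hypercontractivity bounds $K$ and $K^*$ from $L^2$ to $L^{2+c}$.

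Each cell has probability at least $c$. The centered, normalized contingency table of one batch thus estimates the compression to any fixed accuracy, with probability at least $1-C/n$. By the singular value gap, its leading right singular function $v$ satisfies $\|v-P_Hb\|\le\delta_0$, after choosing the sign of $(a,b)$.

Given $v$ bounded by $\log n$, take a fresh batch and average $v(Y_i)$ over the observations with $X_i$ in each $H$-cube meeting $\{|x|\le\log n\}$. Use the value zero on empty cubes and elsewhere. For a batch of size $n'$, each cube contributes at most $C\log^2n/n'$ to the expected squared $L^2$ error. The result therefore estimates $P_HKv$ with error $\widetilde O(\sqrt{H^{-d}/n})=\widetilde O(H^2)$. Standardize it by its mean and standard deviation in another batch, and clip at $\pm\log n$. Call the result $u$.

Suppose $\delta=\|v-P_Hb\|\le\delta_0$. By (3) and Lemma 3.1, $\|K(I-P_H)b\|\le CH^2$. Write $v-P_Hb=\beta b+r$ with $r\perp b$. Then

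$$P_HK_0v=\rho(1+\beta)(P_Ha+\xi),\qquad\|\xi\|\le\frac{(1-\gamma^2)\delta}{1-\delta}+CH^2.$$

Also $\|P_Ha\|=1-O(H^2)$. For a unit vector $x$, normalizing $x+\xi$ gives a vector within $\|\xi\|/(1-\|\xi\|)$ of $x$. Empirical standardization adds an error $\widetilde O(n^{-1/2})$. By Jensen's inequality, clipping adds at most $\|(|a|-\log n)_+\|$. For $\delta_0$ small enough,

$$\|u-P_Ha\|\le(1-\gamma^2/2)\,\delta+H^2\log^Cn .$$

By Markov's inequality, we can take the failure probability of this step to be at most $\log^{-3}n$. Alternate the roles of $X$ and $Y$ for $\lceil\log^2n\rceil$ steps. The last two iterates have the required accuracy. □

*Proof of Lemma 3.3.* Let $G$ be the Lebesgue density of the signed measure $A\mapsto\mathbb E[D(X)1\{Z'\in A\}]$. Then $\|G\|_1=\|K^*D\|_{L^1(\nu)}$. The function $G$ is the convolution of a measure of total variation at most $n$ with a Gaussian density whose covariance is diagonal and at least $\gamma I$. Hence $\|\partial_j^kG\|_1\le n\gamma^{-k/2}\sqrt{k!}$.

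The $L^1$ Landau–Kolmogorov inequality on the line states that $\|f'\|_1\le2\|f\|_1^{1-1/k}\|f^{(k)}\|_1^{1/k}$ (Stein, 1957). Apply it along coordinate lines, integrate using Hölder's inequality, and take $k=\lceil\log n\rceil$. This yields

$$\|\nabla G\|_1\le C\sqrt{\log n}\,(\|G\|_1+1/n). \tag{16}$$

Let $A=T_2^{-1}(B)$, and let $\bar G$ be the mean of $G$ on $B^*$. The $L^1$ Poincaré inequality gives $\int_A|G-\bar G|\le C\eta\int_{B^*}|\nabla G|$. Since $c\le q\le C$, comparison with the constant $\bar G$ gives

$$\int_A|G|\le C\Big|\int_A(q\circ T_2)\,G\Big|+C\eta\int_{B^*}|\nabla G| .$$

Sum over $B$ and use (16). Because $\eta\sqrt{\log n}\to0$, the multiple of $\|G\|_1$ on the right can be absorbed on the left. □

## B PROOFS FOR SECTION 3.3

For a signed measure $w$ on patterns, write $w[\cdot]$ for integration. Put $M_l=\int J|e|^{2l}dx$. For $0<\sigma\le1$, dilation replaces $e$ by $\sigma e(\cdot/\sigma)$. It sends $w$ to a measure $w^\sigma$ with $w^\sigma[M_l]=\sigma^{d+2l}w[M_l]$.

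We first construct the gradient patterns. Let $s$ be a smooth radial function, compactly supported in the punctured unit ball, with $|s|+|x^\top\nabla s|$ sufficiently small. Put $y=1+s$ and $e=(y^{1/d}-1)x$. This field is radial, hence a gradient, and

$$\zeta:=J-1=s+x^\top\nabla s/d=\operatorname{div}(xs)/d .$$

In particular, $\zeta$ is linear in the profile $s$. Define the pair function $\Gamma$ by

$$\int m(x+z)\zeta(x)\,dx=\Gamma(|z|)\,z/|z| .$$

It is smooth on $[0,\infty)$, and dilation replaces it by $\sigma^{d+1}\Gamma(\cdot/\sigma)$. Let $\mathcal N$ be the space of finite signed measures on these patterns such that $w[\zeta(x_1)\cdots\zeta(x_j)]=0$ for all points $x_i$ and all $0\le j\le9$.

**Lemma B.1 (Cancelling the pair function).** *For each $1\le l\le N$ there is $w\in\mathcal N$ with $w[\Gamma]\equiv0$ and $w[M_l]\ne0$.*

*Proof.* Define

$$\Lambda_l=\int_0^\infty\Gamma(r)r^{2l-2}dr=\frac1{|S^{d-1}|}\iint m(x)^\top(x-x')\,|x-x'|^{2l-d-2}\zeta(x')\,dx\,dx'. \tag{17}$$

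Dilation multiplies both $\Lambda_l$ and $M_l$ by $\sigma^{d+2l}$. We first show that these two functionals are linearly independent on finitely supported members of $\mathcal N$ with profiles supported in $\{|x|\le1/2\}$. We then use this independence to cancel all of $\Gamma$.

*An integration formula.* If $F$ is smooth and $F(1)=0$, integration by parts gives, for any real $q$,

$$\int J\,F(y)|x|^qdx=\int(\mathcal A_qF)(y)|x|^qdx,\qquad(\mathcal A_qF)(y)=yF(y)-\frac{d+q}d\int_1^yF .$$

Up to an additive constant,

$$\mathcal A_q\,y^\alpha=\frac{d\alpha-q}{d(\alpha+1)}\,y^{\alpha+1}. \tag{18}$$

Fix a small nonzero profile $s_1\ge0$ supported in $\{1/4\le|x|\le1/2\}$, and consider the profiles $\theta s_1$, $|\theta|\le1$. If $\mathcal A_qF$ is analytic and not a polynomial, then the integral above is not a polynomial in $\theta$. Indeed, its Taylor coefficients are those of $\mathcal A_qF$ at 1, multiplied by the positive numbers $\int s_1^j|x|^q$. Some finitely supported measure in $\theta$ then annihilates all polynomials of degree at most 9 but not this integral. Such a measure belongs to $\mathcal N$.

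*The case $l=1$.* By Newton's formula, the integral over $x'$ in (17) produces $xs(x)/d$. Hence

$$M_1=\int J(y^{1/d}-1)^2|x|^2,\qquad d\,\Lambda_1=\int J(y^{1/d}-1)(y-1)|x|^2 .$$

By (18), the corresponding functions $\mathcal A_2F$ are, modulo polynomials,

$$\frac2{d+1}y^{1+1/d}\qquad\text{and}\qquad\frac{d-1}{2d+1}y^{2+1/d}+\frac1{d+1}y^{1+1/d}.$$

No nontrivial linear combination is a polynomial, so the functionals are independent.

*The case $l\ge2$.* The function $\mathcal A_{2l}(y^{1/d}-1)^{2l}$ contains $y^{1+1/d}$ with nonzero coefficient. Thus $M_l$ is a nonzero functional, and it suffices to find $w$ with $w[M_l]=0$ and $w[\Lambda_l]\ne0$.

Put $q=2l-d-2$, which lies in $(-d,0)$. By (18) there is a finitely supported measure $w_0$ in $\theta$, annihilating polynomials of degree at most 9, such that

$$\int w_0[m]^\top x\,|x|^{q-2}dx=w_0\Big[\int J(y^{1/d}-1)|x|^qdx\Big]\ne0. \tag{19}$$

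Let $s_2=s_1(\cdot/\delta)$ for small $\delta>0$, and let $\zeta_2$ be its function $\zeta$. Give the profiles $\theta s_1\pm s_2$ the weights $\pm w_0(d\theta)$. The resulting measure $w$ belongs to $\mathcal N$. The two profiles have disjoint supports, so $M_l$ is additive and $w[M_l]=0$. In (17), only the cross term between $w_0[m]$ and $\zeta_2$ survives.

The function $\zeta_2$ is radial and has integral zero. Its second moment is $-(2/d)\delta^{d+2}\int|x|^2s_1$. Since $\Delta(x|x|^q)=q(q+d)x|x|^{q-2}$, Taylor expansion gives, uniformly on the support of $s_1$,

$$\int(x-x')|x-x'|^q\zeta_2(x')\,dx'=\delta^{d+2}\{c'x|x|^{q-2}+o(1)\},\qquad c'\ne0.$$

By (19), $w[\Lambda_l]\ne0$ for small $\delta$.

*Cancellation.* Choose $w_1,w_2$ with

$$w_1[M_l]\,w_2[\Lambda_l]-w_2[M_l]\,w_1[\Lambda_l]\ne0. \tag{20}$$

For $j=0,\dots,d+1$ in turn, replace each $w_i$ by $w_i-2^{d+1-j}w_i^{1/2}$. This removes the coefficient of $r^j$ in the Taylor series of $\Gamma_i=w_i[\Gamma]$ at zero. It multiplies both functionals by $1-2^{1-j-2l}\ne0$, so (20) persists. Now $\Gamma_i(r)=O(r^{d+2})$, and $\Gamma_i$ is supported in $[0,1]$. Therefore

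$$w=\int_0^1\{\Gamma_2(\sigma)\,w_1^\sigma-\Gamma_1(\sigma)\,w_2^\sigma\}\,\sigma^{-d-2}d\sigma$$

is a finite measure in $\mathcal N$. Its pair function is

$$\int_0^\infty\{\Gamma_2(\sigma)\Gamma_1(r/\sigma)-\Gamma_1(\sigma)\Gamma_2(r/\sigma)\}\frac{d\sigma}\sigma=0,$$

by the substitution $\sigma\mapsto r/\sigma$. Finally, $w[M_l]$ equals the left side of (20). □

*Proof of Lemma 3.4.* For (a), let $x+e(x)$ rotate the first two coordinates of $x$ through a small angle $\vartheta(|x|)$, where $\vartheta\not\equiv0$ is smooth and compactly supported in $(0,1)$. This map acts on each sphere about the origin as a rotation, so $J\equiv1$. Average the pattern over orthogonal conjugations, and subtract a unit mass at the zero pattern. The resulting signed measure has total mass zero and a positive value of every $M_l$. For (b), use the measures of Lemma B.1.

In either case, take linear combinations of dilations at distinct scales $\sigma_1,\dots,\sigma_N$. The matrix $(\sigma_i^{d+2l})$ is invertible. We thus obtain orthogonally invariant measures $w_1,\dots,w_N$ of total mass zero with $w_l[M_k]=1\{k=l\}$ for $k,l\le N$. In case (b) they lie in $\mathcal N$ and have zero pair function.

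Let $\pi_0$ be proportional to $\sum_l|w_l|$. In case (b), symmetrize it under $s\mapsto-s$, so that $\pi_0[\zeta]\equiv0$. Let $\lambda_0>0$ be the intensity of surviving Poisson points. Campbell's formula gives $\int|s|^{2l}dQ_t=\lambda_0\pi_t[M_l]$. Set

$$\pi_t=\pi_0+\sum_{l\le N}\beta_l(t)w_l,\qquad\beta_l(t)=\lambda_0^{-1}\int|s|^{2l}\,d\{Q_0*N_d(0,tI)-Q_0\}.$$

Each $\beta_l$ is a polynomial vanishing at zero. For small $t$, $\pi_t$ is therefore a probability measure with $\pi_t\ge\pi_0/2$ and $|\dot\pi_t|\le C\pi_t$. By orthogonal invariance, $Q_t$ and $Q_0*N_d(0,tI)$ have the same moments through order $2N+1$. The heat equation gives (10).

It remains to verify (b). Given the centers, $\mathbb E_t\prod_{i\le j}J(x_i)$ involves only moments of $\zeta$ under $\pi_t$ of order at most $j$. For $j\le9$ these are constant in $t$, because $w_l\in\mathcal N$.

Next, $\mathbb E_tm(x_1)=0$ by symmetry, so $\mathbb E_t[m(x_1)J(x_2)]=\mathbb E_t[m(x_1)\zeta(x_2)]$. Expand both fields as sums over centers. Distinct centers contribute zero, since their marks are independent and $\pi_t[\zeta]\equiv0$. A common center contributes $\lambda_0\pi_t[\Gamma](|z|)z/|z|$, where $z=x_1-x_2$. This is constant in $t$, because $w_l[\Gamma]\equiv0$. □

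*Proof of Lemma 3.5.* The score is $\Psi=\sum_S\partial_t\log\ell_t(S)$, summed over clusters, and it has mean zero. It is a function of independent inputs: the pairs $(W_i,Y_i)$, and the restrictions of the marked Poisson process to unit cubes. We apply the Efron–Stein inequality. Let $\bar\sigma(S)$ denote the right side of (12), which increases with the set $S$.

Resampling one unit cube $B$ changes $R$ only within distance $3h$ of $hB$. Any sample point that moves lies in this region both before and after resampling. Only clusters with a point within $9h$ of $hB$ can change. Each configuration has at most $C$ such clusters, since distinct clusters are more than $6h$ apart. A given cluster $S$ is this close to at most $C|S|$ cubes. The cubes therefore contribute at most $C\,\mathbb E\sum_S|S|\bar\sigma(S)^2$ to the variance.

For the input $(W_i,Y_i)$, compare $\Psi$ with the score computed without observation $i$. Deleting $i$ splits its cluster $S$ into at most $C$ clusters, by the same packing argument. The difference is at most $C\bar\sigma(S)$. Summing over $i$ gives the same bound, so

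$$\operatorname{Var}\Psi\le C\,\mathbb E\sum_S|S|\,\sigma_{|S|}^2\prod_{i\in S}V_i^2 .$$

Given the field, the observations are independent. Multiplying their density by $V^2$ and integrating out $y$ leaves a function of $x$ whose supremum and integral are at most $C$. A cluster of size $j$ contains a spanning tree with edges of length at most $6h$. Integrating successively over leaves, the clusters of size $j$ contribute at most

$$j\binom nj j^{j-2}C^jh^{d(j-1)}\sigma_j^2\le Cn(Cnh^d)^{j-1}\sigma_j^2 .$$

Sum over $j$. □

## C PROOF OF PROPOSITION 2.5

Use the notation of Section 3.4, choosing $O_j$ as a measurable function of $A_j$. Let $\xi_1,\xi_2$ be the leading left and right singular vectors of $\Sigma_{12}$. Put

$$f_j=F_jO_j^\top\xi_j,\qquad B_j=n^{-1}O_jF_j^\top F_jO_j^\top .$$

Then $A_jO_j^\top=(I-B_j)^{1/2}$. By (15) and the bounds that follow it,

$$O_1\widehat\Sigma^{\rm NS}_{12}O_2^\top=\Sigma_{12}-\tfrac12(B_1\Sigma_{12}+\Sigma_{12}B_2)+n^{-1}O_1F_1^\top F_2O_2^\top+O_{\mathbb P}(n^{-1/2}+\varepsilon_n^2).$$

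The singular value $\rho$ is simple, and $n^{-1/2}=o(\varepsilon_n)$ for $d\ge5$. Hence

$$\rho-\widehat\rho^{\rm NS}=\Delta_n+o_{\mathbb P}(\varepsilon_n),\qquad n\Delta_n=\frac\rho2(|f_1|^2+|f_2|^2)-f_1^\top f_2. \tag{21}$$

The vector $f_j$ is a permutation-equivariant function of $\mathbf Z_j$. It is orthogonal to the constant vector and to the columns of $\mathbf Z_j$. By exchangeability, its entries therefore have mean zero and are uncorrelated with every entry of $\mathbf Z_j$. Their Hermite expansions start at degree two, so Mehler's formula gives $\mathbb Ef_1^\top f_2\le\rho^2(\mathbb E|f_1|^2+\mathbb E|f_2|^2)/2$. Thus

$$\mathbb E\Delta_n\ge\gamma^2\,\mathbb E|f_1|^2/(2n). \tag{22}$$

We now bound $|f_1|$ from below. Let $z_i$ and $\widehat z_i$ be the rows of $\mathbf Z_1$ and $\widehat{\mathbf Z}_1$. The entries of $f_1$ have the form $\theta^\top\widehat z_i-L(z_i)$, where $\theta$ is a unit vector and $L$ is affine. With probability tending to one, $1/2\le|\nabla L|\le2$ and $|L(0)|\le1$. By (14), there is also a constant $C_1$ such that, with probability tending to one, $|\widehat z_i-z_i|\le C_1n^{-1/d}$ for at least three quarters of the indices.

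For fixed $(\theta,L)$ in this range, the set

$$\bigcup_{r\le n}\{z:\ |z-q_r|\le C_1n^{-1/d},\ |L(z)-\theta^\top q_r|\le2\delta n^{-1/d}\}$$

has volume at most $C\delta$. Its Gaussian measure is at most $1/4$ for a small constant $\delta$. Since $|q_r|\le\sqrt{nd}$, a net of polynomial size in $(\theta,L)$ approximates the second condition to within $\delta n^{-1/d}$. By Hoeffding's inequality, with probability tending to one, no set in this net contains half the sample.

Consequently at least a quarter of the entries of $f_1$ exceed $\delta n^{-1/d}$ in absolute value. By (22), $\mathbb E\Delta_n\ge c\varepsilon_n$, while (14) gives $\mathbb E\Delta_n^2\le C\varepsilon_n^2$. The Paley–Zygmund inequality yields $\mathbb P(\Delta_n\ge c\varepsilon_n)\ge c$, and (21) completes the proof. □
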